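# Winner Takes All: Limits of Weighted Envy-free Allocation with Subsidy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study complete allocations of indivisible items among agents whose entitlements are not all equal. Weighted envy can always be removed by giving every item to a highest bidder and paying the others. We show that this rule is optimal in three senses. First, there are nearly additive sub-modular (and super-modular) instances whose only weighted envy-freeable allocation gives everything to an agent of minimum weight. Second, for monotone valuations with marginal values at most one and sufficiently many items, we determine up to absolute constants the worst-case envy left when the rule's budget is cut by a fixed fraction. Third, on the unbounded domain of strictly monotone sub-modular valuations, every deterministic truthful and weighted envy-free mechanism gives all items to a highest bidder, even if it may charge the agents.

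## 1 Introduction

Indivisible items often cannot be divided without envy, and a standard remedy is to add money. With equal entitlements, little money is needed. If marginal values are at most one, a subsidy of one per agent suffices for additive valuations [3]. For arbitrary monotone valuations, $O(\log n)$ per agent suffices, where $n$ is the number of agents [6].

Aziz et al. [1] studied this problem for agents with weights $w_1,\dots,w_n$ that sum to one. For general valuations over $m$ items, they give all items to an agent who values them most. We call this rule *winner-takes-all*. It pays each agent at most $m\,w_{max}/w_{min}$, and in total at most
$$B=m\left(\frac1{w_{min}}-1\right).$$

Their matching lower bound uses all-or-nothing valuations, whose marginal values reach $m$, and it requires non-zero social welfare. Without that requirement, their instance needs no subsidy. This leaves room for a much better rule when marginal values are bounded, when valuations are sub-modular, or when the weights are nearly equal. Aziz et al. also give a truthful and weighted envy-free mechanism for super-modular valuations, and one may ask what is possible when items can be substitutes.

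**Contributions.** The following results hold for complete allocations, for every $n\ge2$, and for every weight vector with $w_{min}<w_{max}$. Write $\kappa=1-w_{min}/w_{max}$.

1. The worst-case total subsidy is exactly $B$, as a supremum, with no efficiency requirement. This holds even if the items are identical, all marginal values lie in $[1-\varepsilon,1]$, and only one agent is non-additive. That agent can be sub-modular or super-modular (Theorem 1).
2. Saving a fixed fraction $\varepsilon$ of $B$ costs weighted envy $\Theta(\kappa\varepsilon m)$ in the worst case, for large $m$ and marginal values at most one. The constants are absolute (Theorem 2). For sub-modular valuations the cost is $\Theta(\varepsilon^2m)$, with constants that depend on the weights (Theorem 3).
3. If values are unbounded and agents may report two given items as substitutes (Definition 2), no deterministic truthful and weighted envy-free mechanism ever separates these items (Theorem 4). Hence winner-takes-all is the only possible allocation rule for strictly monotone sub-modular valuations (Corollary 1).

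| Worst-case quantity | Valuations | Lower bound | Upper bound |
|---|---|---|---|
| Total subsidy | general, sub-modular, or super-modular | $B$ [Thm 1] | $B$ [1] |
| Envy with budget $(1-\varepsilon)B$ | general | $\kappa\varepsilon m/20$ [Thm 2] | $7\kappa\varepsilon m$ [Thm 2] |
| Envy with budget $(1-\varepsilon)B$ | sub-modular | $\kappa\varepsilon^2m/180$ [Thm 3] | $5\kappa\varepsilon^2m/w_{min}$ [Thm 3] |

*Table 1: Bounds for unequal weights and marginal values in $[0,1]$. The last two rows assume that $m$ is sufficiently large.*

**Organisation.** Sections 2 and 3 cover earlier work and definitions. Sections 4, 5 and 6 contain the three contributions, and Section 7 lists open questions. The upper bounds of Section 5 are proved in the Appendix.

## 2 Related Work

### 2.1 Subsidies and entitlements

Halpern and Shah [10] introduced the subsidy problem for equal entitlements. Besides the bounds quoted above, one unit per agent suffices when all marginal values lie in $\{0,1\}$ [2].

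For additive valuations and rational weights, Klein Elmalem, Gonen and Segal-Halevi [11] proved a subsidy bound independent of $m$. The closest earlier lower bounds are in [1] and in the combined paper [12]. One is the all-or-nothing example. The other is a total subsidy of $\frac mn(\frac1{w_{min}}-n)$ for non-wasteful allocations under matroidal valuations. It tends to zero as the weights approach $1/n$, whereas our bound for sub-modular valuations tends to $(n-1)m$. Our instances are not matroidal.

Our constructions build on Example 2 of [1], in which two unit-demand agents of different weights cannot receive one item each. Without money, Chakraborty et al. [4] showed that one sub-modular agent can rule out weighted envy-freeness up to any constant number of items.

### 2.2 Truthful and envy-free mechanisms

With equal weights, truthfulness and envy-freeness are incompatible with welfare maximization for general valuations [15] and for sub-modular valuations [8]. Goko et al. [9] give positive results for restricted classes. Once welfare maximization is dropped, many mechanisms exist. For example, one can fix any partition into $n$ bundles and assign one to each agent by the VCG mechanism [13]. Our characterization makes no efficiency assumption, so it is specific to unequal weights.

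Its proof uses the standard monotonicity of truthful mechanisms [16]. It also alternates incentive constraints with envy constraints, as in the cycles studied by Cohen et al. [5].

## 3 Model

Let $N$ be a set of $n\ge2$ agents and $M$ a set of $m\ge2$ items. The weights $w_i$ are positive and sum to one. They are *unequal* if $w_{min}<w_{max}$.

A *valuation* is a monotone function $v:2^M\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. Its *marginal values* are the numbers $v(S\cup\{g\})-v(S)$ for $g\notin S$. It is *sub-modular*, *super-modular* or *additive* if these are respectively non-increasing, non-decreasing or constant in $S$. It is *strictly monotone* if they are all positive.

An *allocation* $X=(X_1,\dots,X_n)$ is a partition of $M$ into possibly empty bundles. An *outcome* $(X,p)$ also pays $p_i$ to each agent $i$. Except in Section 6, all marginal values are at most one and all $p_i$ are non-negative.

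**Definition 1 (Weighted envy).** The envy of $i$ toward $j$ in $(X,p)$ is
$$\frac{v_i(X_j)+p_j}{w_j}-\frac{v_i(X_i)+p_i}{w_i}.$$
The *envy of the outcome* is the maximum over all $i,j\in N$. The outcome is *weighted envy-free* if its envy is zero. An allocation is *weighted envy-freeable* if it is part of such an outcome.

In Sections 4 and 5, $\ell$ is a fixed agent of weight $w_{min}$ and $h$ is a fixed agent of weight $w_{max}$. When the items are identical, we write valuations as functions of the bundle size and put $x_i=|X_i|$. We write $z^+=\max\{z,0\}$.

## 4 A General Lower Bound

All our lower bounds use the following inequality. For $\eta=0$, it is the condition on cycles of length two in [1, Theorem 1].

**Lemma 1.** *Let $(X,p)$ have envy at most $\eta$, with payments of any sign. For agents $i,j$ and $d=v_i-v_j$,*
$$\frac{d(X_j)}{w_j}\le\frac{d(X_i)}{w_i}+2\eta .$$

*Proof.* Add the envy of $i$ toward $j$ to the envy of $j$ toward $i$. The payments cancel. ∎

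When $\eta=0$, this inequality does not depend on the scale of $d$. An arbitrarily small difference between two valuations can therefore exclude almost every allocation.

**Theorem 1.** *Let the weights be unequal and let $\varepsilon\in(0,1)$. There is an instance with $m$ identical items and marginal values in $[1-\varepsilon,1]$ whose only weighted envy-freeable allocation gives all items to $\ell$. Every weighted envy-free outcome pays each $i\ne\ell$ at least $(1-\varepsilon)m\,w_i/w_{min}$. All agents but one are additive, and the remaining agent can be chosen sub-modular or super-modular.*

*Proof.* Put $\delta=\varepsilon/4$. Define the concave function $\chi$ by $\chi(0)=0$, $\chi(x)=1$ for $0<x<m$, and $\chi(m)=-1$. Use either row below, where $j$ ranges over $N\setminus\{h,\ell\}$.

| | $v_h(x)$ | $v_\ell(x)$ | $v_j(x)$ |
|---|---|---|---|
| Sub-modular | $(1-\delta)x+\delta\chi(x)$ | $(1-\delta)x$ | $(1-2\delta)x$ |
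| Super-modular | $(1-2\delta)x$ | $(1-2\delta)x-\delta\chi(x)$ | $(1-4\delta)x$ |

In both rows the marginal values lie in $[1-4\delta,1]$. Moreover, $v_h-v_\ell=\delta\chi$, and $v_\ell(x)>v_j(x)$ for $x\ge1$.

Let $X$ be weighted envy-freeable. By Lemma 1,
$$\frac{\chi(x_\ell)}{w_{min}}\le\frac{\chi(x_h)}{w_{max}}.\tag{1}$$
If $0<x_\ell<m$, this gives $1/w_{min}\le1/w_{max}$, which is false. If $x_\ell=0$, Lemma 1 with $d=v_\ell-v_j$ gives $x_j=0$ for every $j\notin\{h,\ell\}$. Then $x_h=m$, and (1) reads $0\le-1/w_{max}$. Hence $x_\ell=m$.

This allocation is weighted envy-freeable, because $\ell$ values $M$ most and we can pay $w_iv_\ell(m)/w_{min}$ to each $i\neq\ell$. In any weighted envy-free outcome, each $i\ne\ell$ needs $p_i/w_i\ge v_i(m)/w_{min}\ge(1-\varepsilon)m/w_{min}$. ∎

These payments sum to at least $(1-\varepsilon)B$. Thus the guarantee of winner-takes-all [1, Proposition 2] cannot be improved for any unequal weights.

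**Example 1.** Two heirs divide 100 identical items. Agent $\ell$ values each item at $0.99$. So does agent $h$, except that her first item is worth $1$ and her hundredth is worth $0.97$. With equal weights, an even split is envy-free without money. With weights $0.49$ and $0.51$, agent $\ell$ must receive all the items, and agent $h$ must be paid more than $103$.

## 5 Approximate Envy-freeness with Limited Subsidy

The instance of Theorem 1 relies on exact envy-freeness. We now show that the obstacle persists when envy linear in $m$ is tolerated.

For $\varepsilon\in(0,1]$, consider the least envy of an outcome whose total subsidy is at most $(1-\varepsilon)B$. Let $E_m(\varepsilon)$ be its supremum over instances with $m$ items and the given weights. Let $E_m^{sub}(\varepsilon)$ be its supremum over the sub-modular ones.

**Theorem 2.** *Fix unequal weights and $\varepsilon\in(0,1]$. For all sufficiently large $m$,*
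$$\frac{\kappa\varepsilon m}{20}\le E_m(\varepsilon)\le7\kappa\varepsilon m .$$
*The lower bound holds with identical items and marginal values in $\{0,1\}$.*

In particular, a budget of $B/2$ reduces the worst-case envy by at most an absolute constant factor, compared with having no money.

**Theorem 3.** *Fix unequal weights and $\varepsilon\in(0,1]$. For all sufficiently large $m$,*
$$\frac{\kappa\varepsilon^2m}{180}\le E_m^{sub}(\varepsilon)\le\frac{5\kappa\varepsilon^2m}{w_{min}} .$$
*The lower bound holds with identical items and only one non-additive agent.*

*Proof of both lower bounds.* Put
$$k=\lfloor\varepsilon w_{max}m/9\rfloor,\qquad y=k/w_{max},\qquad t=\lfloor3y\rfloor .$$
For large $m$ we have $1\le k\le y$ and $\varepsilon m/10\le y\le\varepsilon m/9$. In particular, $2k\le m-t$. Define the concave function
$$\psi(x)=\min\{x,k\}-(x-m+t)^+ .$$
We use the following instances, where again $j\notin\{h,\ell\}$.

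| | $\delta$ | $v_h(x)$ | $v_\ell(x)$ | $v_j(x)$ |
|---|---|---|---|---|
| Theorem 2 | $1$ | $\min\{x,m-t\}$ | $(x-k)^+$ | $(x-2k)^+$ |
| Theorem 3 | $\varepsilon/9$ | $(1-\delta)x+\delta\psi(x)$ | $(1-\delta)x$ | $(1-2\delta)x$ |

Both have the stated form and satisfy $v_h-v_\ell=\delta\psi$. Since $\delta\kappa y/2\ge\delta\kappa\varepsilon m/20$, it suffices to show that every outcome with envy $\eta<\delta\kappa y/2$ exceeds the budget. Take such an outcome and put $\theta=2\eta/\delta$, so that $\theta<\kappa y<y$. Lemma 1 gives
$$\frac{\psi(x_\ell)}{w_{min}}\le\frac{\psi(x_h)}{w_{max}}+\theta .\tag{2}$$

We claim that $x_\ell>m-t$. Suppose not. Since $\psi\le k$, inequality (2) gives
$$\frac{\min\{x_\ell,k\}}{w_{min}}<(1+\kappa)y\le\frac y{1-\kappa}=\frac k{w_{min}} .$$
Thus $x_\ell<k$ and $x_\ell/w_\ell<2y$. Next we show that $x_j/w_j<3y$ for each $j\notin\{h,\ell\}$.

- In the first instance, $d=v_\ell-v_j$ vanishes at $x_\ell$ and equals $k$ from $2k$ onward. Lemma 1 gives $d(x_j)\le w_j\theta<k$, so $x_j<2k$. The function $v_h-v_j$ therefore equals $x_j$ at $x_j$, and it never exceeds $2k$. A second use of Lemma 1 gives $x_j/w_j\le2y+\theta<3y$.
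- In the second instance, Lemma 1 with $d=v_\ell-v_j$ gives $x_j/w_j\le x_\ell/w_\ell+\theta<3y$.

Summing over the agents other than $h$,
$$m-x_h<3y(1-w_{max})=3y-3k\le t-2k .$$
So $\psi(x_h)<-k$, and the right side of (2) is less than $-y+\theta<0$. The left side is non-negative. This contradiction proves the claim.

Now let $i\ne\ell$. The claim gives $v_i(x_i)<t$. In both instances it also gives $v_i(x_\ell)\ge v_i(m-t)\ge m-t-2\varepsilon m/9$. The envy of $i$ toward $\ell$ is less than $y$, so
$$\frac{p_i}{w_i}>\frac{v_i(x_\ell)-t-y}{w_{min}}\ge\frac{m-7y-2\varepsilon m/9}{w_{min}}\ge\frac{(1-\varepsilon)m}{w_{min}} .$$
Hence the total subsidy exceeds $(1-\varepsilon)B$. ∎

## 6 Truthful Mechanisms

In this section values are unbounded and payments may be negative. A *domain* $\mathcal D$ is a set of valuations. A *mechanism* on $\mathcal D$ is a deterministic map from profiles $P\in\mathcal D^n$ to outcomes $(X(P),p(P))$. It is *truthful* if no agent $i$ can increase $v_i(X_i)+p_i$ by a false report in $\mathcal D$. It is *weighted envy-free* if each outcome is weighted envy-free for the reported profile.

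### 6.1 Substitutes cannot be separated

For an item $a$, let $e_a(S)$ be $1$ if $a\in S$ and $0$ otherwise. For distinct items $a,b$, let $u_{ab}=\max\{e_a,e_b\}$. A *bonus* is a non-negative linear combination of $e_a$, $e_b$ and $u_{ab}$.

**Definition 2 (Substitution).** A domain $\mathcal D$ *allows substitution between $a$ and $b$* if every $v\in\mathcal D$ satisfies:

1. $v+f\in\mathcal D$ for every bonus $f$;
2. $v-\sigma e_a\in\mathcal D$ and $v-\sigma e_b\in\mathcal D$ for all sufficiently small $\sigma>0$.

**Theorem 4.** *Let the weights be unequal, and let $\mathcal D$ allow substitution between $a$ and $b$. Every truthful and weighted envy-free mechanism on $\mathcal D$ gives $a$ and $b$ to the same agent at every profile.*

**Corollary 1.** *Let the weights be unequal. On the domain of strictly monotone sub-modular valuations, every truthful and weighted envy-free mechanism always gives $M$ to an agent who values $M$ most. The same holds on the domain of all strictly monotone valuations.*

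*Proof.* Both domains allow substitution between any two items, so one agent receives $M$. By Lemma 1, no other agent values $M$ more. ∎

The second-price auction of $M$ is such a mechanism. Note that the corollary also applies at additive profiles. The mere possibility of a sub-modular report forces the mechanism to bundle everything there.

Aziz et al. [1, Theorem 4] proved that for super-modular valuations the VCG mechanism, which maximizes $\sum_iv_i(X_i)$, is truthful and weighted envy-free. (They add an advance payment proportional to the weights, which affects neither property.) The next corollary shows exactly which allocations remain possible when substitute pairs are added to their domain. For a graph $G$ on $M$, let $\mathcal D_G$ consist of the valuations $s+\sum_{\{a,b\}\in G}\gamma_{ab}u_{ab}$, where $s$ is strictly monotone and super-modular and all $\gamma_{ab}\ge0$.

**Corollary 2.** *Let the weights be unequal. An allocation lies in the range of some truthful and weighted envy-free mechanism on $\mathcal D_G$ if and only if it splits no connected component of $G$.*

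*Proof.* Necessity follows by applying Theorem 4 to each edge. For sufficiency, treat each component as a single item. Every $u_{ab}$ becomes additive, so all valuations become super-modular and we can run VCG. It returns a given allocation $X$ of the components when each agent $i$ is additive, with value $2$ for each item of $X_i$ and $1$ for each other item. ∎

### 6.2 Proof of Theorem 4

Fix a truthful and weighted envy-free mechanism on $\mathcal D$, and write $T=\{a,b\}$ and $u=u_{ab}$. We first show that $T$ is not split when two agents of different weights bid far more for its items than everyone else. The main difficulty is that agents of equal weight might share $T$. We handle them by changing their reports one after another while keeping $T$ split, until none of them can hold $b$ without $a$.

Let $P_k$ be the report of agent $k$ in $P$, and put
$$U_k(P)=\frac{P_k(X_k(P))+p_k(P)}{w_k}.$$
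Write $P[k{:}f]$ for the profile obtained by adding the set function $f$ to $P_k$. If $P$ and $P'=P[k{:}f]$ lie in $\mathcal D^n$, the two incentive constraints between them give
$$f(X_k(P))\le w_k\bigl(U_k(P')-U_k(P)\bigr)\le f(X_k(P')).\tag{3}$$
Weighted envy-freeness says that
$$U_k(P)\ge U_l(P)+\frac{(P_k-P_l)(X_l(P))}{w_l}.\tag{4}$$

**Observation 1.** *If $k$ holds $a$ but not $b$ at $P$, the same is true at $P[k{:}Ku-\sigma e_b]$, for every $K>0$ and every sufficiently small $\sigma>0$. The roles of $a$ and $b$ can be exchanged.*

This follows from (3), because $Ku-\sigma e_b$ is maximized exactly on the sets $S$ with $S\cap T=\{a\}$.

Given $L>0$, call a valuation *small* if its value for $M$ is at most $L$. Put $c=3L\,w_{max}/w_{min}$.

**Observation 2.** *Suppose that $k$ and $l$ report small valuations plus bonuses $f_k$ and $f_l$, possibly zero. If $f_k(X_k)=0$, then $f_k(X_l)<f_l(X_l)+c$.*

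Indeed, $d=P_k-P_l$ satisfies $d(X_k)\le L$, so Lemma 1 gives $d(X_l)\le Lw_l/w_k$. Hence $f_k(X_l)-f_l(X_l)\le d(X_l)+L<c$.

**Lemma 2.** *Let $v\in\mathcal D^n$ be a profile of small valuations, and let $w_k\ne w_l$. Let $f$ be a bonus with $f(\{a\}),f(\{b\})\ge c$, and let $f(T)+c\le K\le f(T)+2c$. Then $l$ holds both items of $T$ at $Q=v[k{:}f][l{:}Ku]$, and*
$$U_l(v[k{:}f])\le U_k(v[l{:}Ku])+\frac{3c}{w_{min}} .$$

*Proof.* If $k$ or $l$ holds no item of $T$ at $Q$, then by Observation 2 no third agent holds one. So either one of the two agents holds $T$, or each holds one item of it.

Suppose that each holds one item, and by symmetry that the heavier of the two holds $a$. Add $K'u-\sigma e_b$ to her report, with $\sigma\le L$ sufficiently small. By Observation 1, she still holds $a$ but not $b$. By Observation 2, applied to the lighter agent, no third agent holds $b$. So the lighter agent holds $b$. On both of their bundles, the heavier agent's report minus the lighter agent's report is within $K+2L$ of $K'$. Lemma 1 gives
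$$\frac{K'-K-2L}{\min\{w_k,w_l\}}\le\frac{K'+K+2L}{\max\{w_k,w_l\}} .$$
This fails once $K'/(K+2L)$ exceeds a constant that depends only on the weights.

If $k$ held $T$, Observation 2 would give $K<f(T)+c$. Therefore $l$ holds $T$. Finally, (3), (4) and (3) give, in this order,
$$U_l(v[k{:}f])\le U_l(Q)\le U_k(Q)+\frac{2c+L}{w_l}\le U_k(v[l{:}Ku])+\frac{3c}{w_{min}} .$$
The last step uses $f(X_k(Q))=0$. ∎

For the next lemma, fix an agent $r$, a valuation $v^*\in\mathcal D$, and $\sigma_0>0$ such that $\bar v=v^*-\sigma_0e_b$ lies in $\mathcal D$. Call a valuation *marked* if it equals $\bar v+De_a$ for some $D\ge0$.

**Lemma 3.** *Let $P$ be a profile with $P_r=v^*$ at which an agent $i$ with $w_i\ne w_r$ holds $a$ but not $b$. Then there is an agent $j\ne i$ with $w_j=w_i$ such that:*

1. *$P_j$ is not marked;*
2. *after the reports of $i$ and $j$ are replaced by suitable marked valuations, $j$ holds $a$ but not $b$.*

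*Proof.* Let $L=\max_kP_k(M)$, so that $\bar v$ and all reports in $P$ are small. Put
$$C=8c/w_{min},\qquad D=C+2L,\qquad z=D+c+3L,\qquad K=3z+2c,$$
and let $g=ze_a+2ze_b$. Let $v=P[i{:}-\sigma e_b]$ for a sufficiently small $\sigma>0$.

*Step 1: choosing $j$.* By Observation 1, agent $i$ holds $a$ but not $b$ at $P^1=v[i{:}Ku]$. Let $j$ be the holder of $b$ there, and put
$$P^0=v[j{:}g],\qquad P^2=v[i{:}Ku][j{:}g].$$
By (3), $g(X_j(P^2))\ge g(X_j(P^1))=2z$, so $j$ holds $b$ at $P^2$. If $w_j\ne w_i$, Lemma 2 would give all of $T$ to $i$ at $P^2$. Hence $w_j=w_i$, and in particular $j\ne r$. Since $K\ge g(T)+c$, Observation 2 shows that $i$ holds an item of $T$ at $P^2$. That item is $a$.

Suppose that $P_j$ is marked. Then $d=P_r-P_j$ equals $\sigma_0e_b$ minus a multiple of $e_a$. At $P^1$ we get $d(X_j)=\sigma_0>0=d(X_r)$, contrary to Lemma 1. This proves part 1.

*Step 2: agent $i$ can obtain $a$ cheaply when $j$ adds $g$.* We claim that
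$$w_iU_i(P^0)\le p_i(P^2)+C.\tag{5}$$
Put $\hat P=v[r{:}(3z+c)u]$ and consider the sequence
$$U_i(P^0),\quad U_r(P^0),\quad U_j(\hat P),\quad U_i(\hat P),\quad U_r(P^1),\quad U_j(P^1).$$
The first, third and fifth steps compare two agents with small reports at the same profile. By (4), each of them decreases the value by at most $L/w_{min}$. The second step is Lemma 2 with $(k,l,f)=(j,r,g)$. The fourth is Lemma 2 with $(k,l,f)=(r,i,(3z+c)u)$. Each of these two decreases the value by at most $3c/w_{min}$. As $3L\le c$,
$$U_i(P^0)\le U_j(P^1)+7c/w_{min}.$$
Moreover,
$$w_jU_j(P^1)\le w_jU_j(P^2)-2z\le p_j(P^2)+L\le p_i(P^2)+2L .$$
The first inequality is (3). The second holds because $j$ has $b$ but not $a$ at $P^2$. The third holds because $i$ does not envy $j$ at $P^2$, their weights are equal, and $u$ equals one on both bundles. Since $7c/w_{min}+2L\le C$, inequality (5) follows.

*Step 3: marking $i$.* Obtain $P^3$ from $P^0$ by replacing the report of $i$ with $\bar v+De_a$. The profiles $P^0,P^2,P^3$ differ only in her report. Truthfulness at $P^0$ and (5) give
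$$p_i(P^3)\le w_iU_i(P^0)\le p_i(P^2)+C.$$
If $i$ did not hold $a$ at $P^3$, her utility would be at most $L+p_i(P^2)+C$. Reporting as in $P^2$ would give her at least $D+p_i(P^2)$, which is more. So $i$ holds $a$ at $P^3$, and $j$ does not.

*Step 4: marking $j$.* Obtain $P^4$ from $P^3$ by replacing the report of $j$ with $\bar v+(D+c)e_a$. By Observation 2, $j$ holds $a$ at $P^4$. Suppose that she also holds $b$. Apply (3) to the change from $P^4$ to $P^3$, which adds $f=v_j+g-\bar v-(D+c)e_a$ to her report. We get
$$3z-D-c-L\le f(X_j(P^4))\le f(X_j(P^3))\le2z+L .$$
This contradicts the choice of $z$. As $P^4$ differs from $P$ only in the marked reports of $i$ and $j$, part 2 follows. ∎

*Proof of Theorem 4.* Suppose that an agent $i$ holds $a$ but not $b$ at some profile. Choose $r$ with $w_r\ne w_i$, let $v^*$ be her report, and fix $\bar v$ as above. Lemma 3 produces a profile with strictly more marked reports. At that profile $r$ still reports $v^*$, and an agent of weight $w_i$ holds $a$ but not $b$. So the lemma can be applied indefinitely. This is impossible with $n$ agents. ∎

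**Remark (bounded values).** The contradiction is reached within $n$ applications of Lemma 3. Each uses only reports whose values are at most $L$ times a constant that depends on the weights. Hence there is a constant $\Gamma$, depending only on the weights, with the following property. If a mechanism is truthful and weighted envy-free on $\{v\in\mathcal D:v(M)\le1\}$, then it keeps $a$ and $b$ together whenever all reported values are at most $1/\Gamma$. This version applies to mechanisms with non-negative subsidies and marginal values at most one. We do not claim the conclusion at the remaining profiles of a bounded domain.

## 7 Conclusions

For complete allocations, any inequality among the weights raises the worst-case subsidy for monotone valuations from $O(\log n)$ per agent to the cost of winner-takes-all. One nearly additive agent is enough to cause this. On the unbounded domain of strictly monotone sub-modular valuations, the same rule is the only one available to a deterministic truthful and weighted envy-free mechanism.

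The two bounds of Theorem 3 differ by a factor of order $1/w_{min}$, and we leave the exact dependence on the weights open. It would also be interesting to know what replaces Theorem 4 for randomized mechanisms, or when items may be left unallocated.

## Appendix

We prove the upper bounds of Theorems 2 and 3. Put
$$\Delta=\frac1{w_{min}}-\frac1{w_{max}}=\frac\kappa{w_{min}},\qquad s=\lceil\varepsilon m\rceil .$$
Asymptotic notation refers to $m\to\infty$, with the weights and $\varepsilon$ fixed.

To meet the budget, it suffices that
$$0\le p_i/w_i\le(1-\varepsilon)m/w_{min}\quad\text{for all }i.\tag{6}$$
Indeed, subtracting $w_i\min_j(p_j/w_j)$ from each $p_i$ preserves the envy and leaves some agent unpaid. The total is then at most $(1-\varepsilon)B$.

We say that prices $q\ge0$ *support* $X$ if $v_i(X_i)-q_i\ge(v_i(X_j)-q_j)^+$ for all $i,j$. We use the duality theorem for the assignment problem [17]: for any non-negative values of $n$ agents for $n$ bundles, every one-to-one assignment of maximum total value has supporting prices.

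**Lemma 4.** *Suppose that $q$ supports $X$ and that every bundle has at most $(1-\varepsilon)m$ items. Then some subsidy vector within the budget gives envy at most $\Delta\max_{i\ne j}(v_i(X_j)-q_j)^+$.*

*Proof.* We have $q_i\le v_i(X_i)\le(1-\varepsilon)m$. So $p_i=w_i(1-\varepsilon)m/w_{min}-q_i$ satisfies (6). With $\alpha=(v_i(X_j)-q_j)^+$, the envy of $i$ toward $j$ is at most $\alpha/w_j-\alpha/w_i\le\Delta\alpha$. ∎

The next lemma uses a random partition and concentration, as does [7].

**Lemma 5.** *Every instance has an allocation whose envy without subsidy is at most $\Delta m/n+o(m)$.*

*Proof.* Assign the items independently and uniformly at random. For fixed $i$, the variables $v_i(X_j)$ have a common mean of at most $m/n$. Reassigning one item changes each of them by at most one. By McDiarmid's inequality [14], each deviates from its mean by $m^{2/3}$ or more with probability at most $2\exp(-2m^{1/3})$. For large $m$, some allocation avoids all $n^2$ such events. Its envy is at most $\Delta m/n+2m^{2/3}/w_{min}$. ∎

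**Theorem 2 (upper bound).** *For fixed unequal weights and $\varepsilon\in(0,1]$, and for large $m$, we have $E_m(\varepsilon)\le7\kappa\varepsilon m$.*

*Proof.* First let $\kappa\ge1/2$. Set $s$ items aside, and give the remaining set $A$ to an agent $i^*$ who values it most. Pay $w_jv_{i^*}(A)/w_{i^*}$ to each $j\ne i^*$. There is no envy so far, and (6) holds. Now distribute the $s$ items so that each agent $j$ receives at most $\lceil w_j\varepsilon m\rceil$ of them. The envy becomes at most $\varepsilon m+1/w_{min}\le2\kappa\varepsilon m+O(1)$.

Now let $\kappa<1/2$. Then $1\le(2n-1)w_{min}$, so $\Delta\le(2n-1)\kappa$. If $\varepsilon>1/3$, Lemma 5 gives envy at most $2\kappa m+o(m)\le6\kappa\varepsilon m+o(m)$.

If $\varepsilon\le1/3$, form one bundle of $m-s$ items and $n-1$ bundles of at most $\lceil s/(n-1)\rceil$ items. For large $m$, all of them have at most $(1-\varepsilon)m$ items. Take an assignment of maximum total value and supporting prices $q$. For $i\ne j$,
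$$v_i(X_j)-q_j\le\min\{v_i(X_j),v_i(X_i)\}\le\lceil s/(n-1)\rceil .$$
By Lemma 4, the envy is at most $(2n-1)\kappa\lceil s/(n-1)\rceil\le3\kappa\varepsilon m+O(1)$. ∎

**Theorem 3 (upper bound).** *For fixed unequal weights and $\varepsilon\in(0,1]$, and for large $m$, we have $E^{sub}_m(\varepsilon)\le5\Delta\varepsilon^2m$.*

*Proof.* If $\varepsilon>1/3$, Lemma 5 gives envy at most $\Delta m/2+o(m)\le4.5\Delta\varepsilon^2m+o(m)$. So let $\varepsilon\le1/3$, and let $\beta$ be the second-largest of the values $v_i(M)$.

If $\beta\le(1-\varepsilon)m$, give $M$ to a highest bidder $i^*$ and pay $w_j\beta/w_{i^*}$ to each $j\ne i^*$. This outcome is weighted envy-free and satisfies (6).

Otherwise two agents, say 1 and 2, value $M$ above $(1-\varepsilon)m$. Let $R$ consist of the first $s$ items in a uniformly random order. By sub-modularity, the expected marginal values along this order are non-increasing. So $\mathbb E[v_i(R)]\ge(s/m)v_i(M)\ge(1-\varepsilon)s$ for $i=1,2$. The two quantities $s-v_i(R)$ are non-negative, and their expected sum is at most $2\varepsilon s$. Hence we can fix a set $R$ of size $s$ that both agents value at $\pi=(1-2\varepsilon)s$ or more.

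Consider the bundles $M\setminus R$ and $R$, together with $n-2$ empty bundles. For large $m$, each has at most $(1-\varepsilon)m$ items. Replace every agent's value for $R$ by $(v_i(R)-\pi)^+$, and take an assignment $X$ of maximum total value. We may assume that the holder of $R$ has true value at least $\pi$ for it. If she does not, then agent 1 or 2 holds an empty bundle, and passing $R$ to that agent does not lower the total.

Take supporting prices for the modified values and raise the price of $R$ by $\pi$. The resulting prices $q$ support $X$ for the true values. If $X_j$ is $R$ or empty, then $v_i(X_j)-q_j\le2\varepsilon s$ for every $i$. If $X_j=M\setminus R$ and $i\ne j$, then $v_i(X_j)-q_j\le v_i(X_i)-q_i\le2\varepsilon s$. By Lemma 4, the envy is at most $2\Delta\varepsilon s=2\Delta\varepsilon^2m+O(1)$. ∎
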